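# DessiLBI Keeps One Copy of Each Neuron: Exact Model Selection in Deep Networks along Differential Inclusion Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide networks are easier to train than narrow ones, but they often spend their extra width on copies of the same neurons. DessiLBI (Fu et al., 2020) couples the weights of a wide network to a sparse variable that follows an inverse scale space path. In experiments, the support of this variable is a good small network. The existing theory gives convergence to a critical point and does not describe that support.

We prove that the selection is exact. Consider a ReLU network of any depth and width, trained with weight decay. Suppose that dense training converges to a nondegenerate local minimizer in which every neuron has a single largest copy. With a large damping factor and weak coupling, the DessiLBI path from the same initialization selects the subnetwork of these largest copies and never selects another connection. It converges exponentially to a network without duplicates that computes the same function.

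For wide two-layer squared-ReLU networks with unit output weights, we prove these conclusions from Gaussian initialization, with no hypothesis on the training trajectory. DessiLBI recovers every teacher whose neurons are pairwise non-collinear, with exactly the right width and at an exponential rate. Gradient flow on the same network converges at best polynomially.

## 1. Introduction

Gradient methods that fail on a narrow network often succeed on a wider one. The wide solution is frequently a narrow solution in which each neuron has been split into several proportional copies (Şimşek et al., 2021; Martinelli et al., 2024). A sparse training method should use the width to find the right neurons and then keep one copy of each.

Fu et al. (2020) proposed DessiLBI for training with structural sparsity. The dense weights $W$ are tied by a quadratic term to a sparse variable $\Gamma$, which starts at zero and follows a linearized Bregman iteration. They proved convergence to a critical point, and observed that the support of $\Gamma$ gives accurate subnetworks. The motivation for the method comes from linear regression, where such paths are *model selection consistent*: they reach the true support before making any false selection (Osher et al., 2016; Huang et al., 2016). *Does a selection theorem of this kind hold in a neural network?*

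The linear theory gives little reason to expect one. It needs a convex loss and an irrepresentable condition, which limits the correlation between true and false features. In an over-parameterized network, the features to be rejected are exact multiples of the features to be kept. The loss cannot tell them apart.

We show that the dynamics can. The coupling acts on every unselected neuron as a small extra weight decay. Weight decay is indifferent to how a feature is shared among its copies, so at first the shares stay fixed. Meanwhile, the dual variable of each copy grows at a speed proportional to its size. The largest copy is selected first, and selection lifts its extra decay. It then absorbs the other copies, which shrink exponentially before their own dual variables reach the threshold.

**Contributions.** (1) We prove exact selection along the DessiLBI path for ReLU networks of arbitrary depth and width (Theorem 1). There is no false selection at any time, and the limit has no shrinkage bias from the sparsity penalty. The minimizer may lie on kinks of the loss. (2) We derive the nondegeneracy assumption from conditions on the narrow network alone. For one hidden layer and generic data, uniqueness of the global minimizer up to duplication suffices (Corollary 1). (3) In a teacher–student model we prove model selection consistency from random initialization, without an incoherence condition, and an exponential speed-up over gradient flow (Theorem 2). This result also covers the discrete algorithm and small label noise.

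## 2. Preliminaries and Related Work

**Linearized Bregman iteration.** Osher et al. (2016) proved path consistency for linear models. Huang et al. (2016) weakened the irrepresentable condition by variable splitting. For nonconvex losses, Benning et al. (2017) and Fu et al. (2020, 2023) prove convergence to critical points. Bungert et al. (2022) and Lunk et al. (2026) analyze the convergence of related sparse training methods. Heeringa et al. (2023) study the convex inverse scale space flow on measures over neurons. To our knowledge, no earlier result identifies the neurons that a Bregman path selects in a nonconvex network.

**Duplicate neurons and pruning.** The embedding of narrow networks in wide ones goes back to Fukumizu and Amari (2000). Martinelli et al. (2024) remove duplicates by clustering after training. Pinson (2026) describes how neurons align and compete early in gradient training. Work on lottery tickets (Frankle and Carbin, 2019) has established the existence of good subnetworks (Malach et al., 2020) and approximation bounds for greedy selection (Ye et al., 2020).

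**Teacher–student recovery.** Chizat (2022), Akiyama and Suzuki (2021), and Zhou et al. (2021) prove convergence results in which many student neurons may share one true neuron. Xu and Du (2023) show that such sharing makes gradient descent polynomially slow for a single ReLU teacher neuron. Appendix C borrows dual certificates for positive measures (de Castro and Gamboa, 2012), the descent-direction method of Zhou et al., and the escape argument of Chizat and Bach (2018) and Wojtowytsch (2020).

**Slow drift along minimizers.** Our separation of time scales follows Katzenberger (1991), Li et al. (2022), and Boursier et al. (2025). Their reductions require a smooth loss and a smooth manifold of minimizers with nondegenerate normal Hessian. Here the loss is nonsmooth or degenerate, and the path converges to a singular point of the set of minimizers. We also need control for infinite time, because the dual variable integrates every remaining error.

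## 3. Methodology

**Networks.** Hidden units are arranged in layers, and each input or output unit counts as a layer of its own. Connections run from earlier to later layers. Two layers are either fully connected or not connected. An input unit $i$ carries a fixed array $h_i$ of training data or constants.

The weight $W_{ji}$ of a connection $i\to j$ belongs to a Euclidean space and acts through a bilinear product $W_{ji}h_i$. The space and the product depend only on the two layers. With $\sigma(t)=\max(t,0)$, set

$$a_j=\sum_iW_{ji}h_i,\qquad h_j=\sigma(a_j)\ \ (j\text{ hidden}),\qquad f_W=(a_j)_{j\text{ output}}.$$

This includes fully connected layers, convolutions, biases and trainable skip connections. The training loss is

$$L(W)=\ell(f_W)+\tfrac\beta2\|W\|^2,\qquad \ell\in C^2,\quad \ell\ge0,\quad\beta>0. \tag{1}$$

The penalty is $\Omega(\Gamma)=\sum_g\|\Gamma_g\|$, summed over connections $g$. It is the Lasso on fully connected layers and the kernel-wise group Lasso on convolutional layers. If the whole input is treated as one unit, the incoming weights of each first-layer neuron form one group.

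**Differential inclusion.** Let $\bar L(W,\Gamma)=L(W)+\frac1{2\nu}\|W-\Gamma\|^2$, and let $\partial$ denote the Clarke subdifferential. The DessiLBI path starts from $W_0$ and $V_0=\Gamma_0=0$, and solves

$$\frac{\dot W_t}{\kappa}\in-\partial L(W_t)-\frac{W_t-\Gamma_t}{\nu},\qquad \dot V_t=\frac{W_t-\Gamma_t}{\nu},\qquad \Gamma_t=\kappa\,\mathrm{Prox}_{\lambda\Omega}(V_t). \tag{2}$$

The DessiLBI algorithm is its forward Euler scheme. We call $\dot W\in-\partial L(W)$ the *dense flow*. Solutions are locally absolutely continuous and need not be unique.

**Cores and replicas.** Let $A$, the *core*, be a network with the same layers and at most as many units in each. Write $a_c^A$ and $H_c$ for the pre-activation and feature of its unit $c$.

Assign each hidden unit $j$ of the wide network to a core unit $\pi(j)$ in the same layer. Give it a *share* $\rho_j\ge0$, with $\sum_{\pi(j)=c}\rho_j^2=1$ for every $c$. Input and output units are assigned to themselves with share one. The network

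$$W_{ji}=\rho_j\rho_iA_{\pi(j)\pi(i)} \tag{3}$$

is a *replica* of $A$. It has $h_j=\rho_jH_{\pi(j)}$ and computes the same function as $A$. Its norm is $R:=\|A\|$, and its loss is $L^\star:=L(A)$. Let $\mathcal M$ be the compact set of replicas.

**Leaders.** A replica $\bar W$ is *untied* if each hidden core unit has exactly one copy of largest share, called its *leader*. For an untied $\bar W$, define:

- $\chi<1$, the largest ratio of a non-leader's share to its leader's share;
- $W^\star$, the replica that gives every leader share one, so that $W^\star$ is $A$ padded with zeros;
- $S=\operatorname{supp}W^\star$, a set of connections, and $b=\min_{g\in S}\|\bar W_g\|$.

## 4. Model Selection Consistency of DessiLBI

Let $K_c=\{k:a^A_{ck}=0\}$ be the set of kinks of a hidden core unit $c$.

**Assumption 1.** *(a) In each hidden layer of $A$, the features $H_c$ are nonzero and pairwise non-proportional. (b) For each hidden core unit $c$, the linear map $w\mapsto(\sum_{c'}w_{c'}H_{c'})_{K_c}$ on its incoming weights is onto. (c) For some $\mu>0$, we have $L(W)-L^\star\ge \mu\operatorname{dist}(W,\mathcal M)^2$ near $\mathcal M$.*

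**Remark 1.** Part (a) says that the core has no duplicates. It also makes the share of each unit in each core unit a continuous function on $\mathcal M$. Part (b) is the usual linear independence condition on active constraints, and is empty if there are no kinks. Part (c) says that redistributing shares is the only flat direction. Proposition 1 in Appendix B derives (c), at all widths, from second-order conditions on $A$. Untied replicas are open and dense in $\mathcal M$.

**Theorem 1 [Exact Selection in Deep Networks].** *Suppose that Assumption 1 holds, and that every solution of the dense flow from $W_0$ converges to the same untied replica $\bar W$. Fix $\kappa,\lambda$ with*

$$(1-\chi)\,\kappa\lambda>2R^2/b. \tag{4}$$

*Then there are $\nu_0,c_0>0$ such that, for every $\nu\ge\nu_0$, every solution of (2) from $W_0$ has the following properties.*

*(i) No false selection: $\operatorname{supp}\Gamma_t\subseteq S$ for all $t\ge0$.*

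*(ii) Recovery: each $g\in S$ belongs to $\operatorname{supp}\Gamma_t$ for all $t\ge2\nu\lambda/\|\bar W_g\|$.*

*(iii) Lossless limit: $\|W_t-W^\star\|+\|\Gamma_t-W^\star\|=O(e^{-c_0\kappa t/\nu})$ as $t\to\infty$.*

The time in (ii) is inversely proportional to the size of the connection, as expected of an inverse scale space. The algorithm is never told the widths of $A$, and it never compares two neurons.

For shallow regression, Assumption 1 follows from identifiability.

**Corollary 1.** *Let $f_W=\sum_ju_j\sigma(Xw_j)$ and $\ell(f)=\frac12\|f-y\|^2$, where any $d$ or fewer rows of $X\in\mathbb R^{n\times d}$ are linearly independent. The following holds for Lebesgue almost every $y$. If $A$ has no zero units, and the global minimizers of $L$ over all widths are exactly its replicas, then Assumption 1 holds at every width. Hence, whenever dense training converges to an untied global minimizer, DessiLBI with the parameters of Theorem 1 converges to the narrowest global minimizer.*

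The next result makes no assumption about dense training. For $d\ge2$, consider

$$f_W(x)=\sum_{j=1}^m\sigma(\langle w_j,x\rangle)^2,\qquad L(W)=\frac1{2n}\sum_{k=1}^n\big(f_W(x_k)-y_k\big)^2, \tag{5}$$

with one group per neuron. The inputs are independent standard Gaussian vectors. The labels are $y_k=f_A(x_k)$ for a teacher $A=(A_1,\dots,A_r)$. Replicas have the form $w_j=\rho_jA_{\pi(j)}$.

**Theorem 2 [Consistency from Random Initialization].** *Let $A_1,\dots,A_r$ be nonzero and pairwise non-collinear. Fix $s>0$, and initialize the $w_j$ independently from $N(0,s^2I/m)$. Almost surely in the inputs, for each sufficiently large $n$, the following hold with probability tending to one as $m\to\infty$.*

*(a) The dense flow converges to an untied replica. For $\kappa,\lambda$ satisfying (4) and all sufficiently large $\nu$, conclusions (i)–(iii) hold. In particular, exactly $r$ neurons are ever selected, and they converge exponentially to the teacher's neurons.*

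*(b) For each such initialization and choice of parameters, (i)–(iii) persist under sufficiently small perturbations of the labels, and for the DessiLBI algorithm with sufficiently small step size. The limit $W^\star$ is then replaced by the oracle estimator: the least squares fit with $r$ neurons near the teacher.*

*(c) The dense flow satisfies $\int_0^\infty\sqrt{L(W_t)}\,dt=\infty$. Its loss is therefore not $O(t^{-2-\delta})$ for any $\delta>0$.*

The teacher may have $r>d$, and its neurons may be arbitrarily strongly correlated.

## 5. Conclusion

Variable splitting lets an inverse scale space path choose among perfectly correlated neurons. Under the conditions above, the path removes all duplicates and preserves the function that dense training would have learned.

The results have limits. Condition (4) is explicit, but we do not quantify $\nu_0$, or the sample size, width and noise tolerance in Theorem 2. For deep networks we assume convergence of the dense flow. In our regime the loss is already nearly minimal when selection begins, and we make no claim about retraining from the initial weights. Stochastic gradients, and whole-filter groups beyond the first layer, remain open.

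# Appendix

## A. Proof of Theorem 1

We prove an extended version that applies to both (1) and (5).

For a hidden unit $j$ and $v\in\partial L(W)$, let $z_j,v_j,\gamma_j$ be the restrictions of $W,v,\Gamma$ to the connections incident to $j$. Let $Z_c\neq0$ be the corresponding weights of a core unit. On a replica, $\|z_j\|=\rho_j\|Z_{\pi(j)}\|$, and two copies of the same core unit satisfy $\rho_lz_j=\rho_jz_l$. For units in the same layer, put

$$\omega_{jl}=\langle v_j,z_l\rangle-\langle v_l,z_j\rangle.$$

The subscript $\perp$ denotes restriction to the connections outside $S$. We use the following conditions, required for all $v\in\partial L(W)$.

**(H0)** $L$ is locally Lipschitz and coercive. Along absolutely continuous curves, $\frac d{dt}L(W)=\langle v,\dot W\rangle$ for almost every $t$.

**(H1)** Near $\mathcal M$, we have $L>L^\star$ off $\mathcal M$, and $(L-L^\star)^{3/4}\le C\|v\|$.

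**(H2)** Near any replica in which $j,l$ have positive shares in the same core unit, $|\omega_{jl}|\le C\|v\|^2$.

**(H3)** Near $W^\star$, we have $L-L^\star\le\langle v_\perp,W_\perp\rangle+C\|v\|(\|v\|+\|W_\perp\|^2)$.

**Theorem 3.** *Theorem 1 holds with Assumption 1 replaced by (H0)–(H3) and continuity of the shares on $\mathcal M$. It holds in this form for the loss (5) as well.*

Appendix B verifies these conditions under Assumption 1, which gives Theorem 1.

### A.1. Rescaling and Descent Property

Put $\varepsilon=1/\nu$, $\Lambda=\kappa\lambda$, $U=\kappa V$ and $D=W-\Gamma$. With $\kappa t$ as the new time, (2) becomes

$$\dot W=-v-\varepsilon D,\qquad\dot U=\varepsilon D,\qquad\Gamma_g=(1-\Lambda/\|U_g\|)_+U_g,$$

where $v\in\partial L(W)$. By (H0) and differentiation of the last formula,

$$\frac d{dt}\bar L=-\|\dot W\|^2-\langle\dot U,\dot\Gamma\rangle\le-\|\dot W\|^2-\sum_g\frac{\|\Gamma_g\|}{\Lambda+\|\Gamma_g\|}\|\dot U_g\|^2. \tag{6}$$

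Hence $W$ is bounded, uniformly in $t$ and in $\varepsilon\le1$.

Take any sequence $\varepsilon\to0$ and any corresponding solutions. It suffices to prove (i)–(iii) along a subsequence, with a rate $c_0$ that does not depend on the sequence. The constants below are independent of $\varepsilon$.

### A.2. Approach to the Replica

While $\Gamma=0$ we have $\|U\|\le C\varepsilon t$. Thus $\Gamma=0$ up to a time of order $1/\varepsilon$.

The subdifferential is locally bounded, is convex valued, and has a closed graph. A subsequence of the paths therefore converges locally uniformly to a solution of the dense flow (Aubin and Cellina, 1984). That solution tends to $\bar W$. We can thus choose times $t_0\le\varepsilon^{-1/2}$ with $W(t_0)\to\bar W$.

Let $t_1$ be the first time from $t_0$ onward at which $L-L^\star\le\varepsilon$. Before $t_1$, as long as $W$ is near $\mathcal M$ and $\Gamma=0$, condition (H1) gives

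$$\|v\|\ge\varepsilon^{3/4}/C\ge2\varepsilon\|W\|.$$

It follows that $\|\dot W\|\le\frac32\|v\|$ and $\dot L\le-\frac12\|v\|^2$. Using (H1) again,

$$\frac d{dt}(L-L^\star)^{1/4}\le-\|v\|/C.$$

So the integral of $\|v\|$ over this period is $o(1)$. The path moves by $o(1)$, and the period lasts $o(\varepsilon^{-3/4})$. Both provisos therefore hold up to $t_1$, and

$$\varepsilon t_1\to0,\qquad W(t_1)\to\bar W,\qquad U(t_1)\to0.$$

### A.3. Slow Limit

Let $\tau=\varepsilon(t-t_1)$, write a prime for $d/d\tau$, and define the Lyapunov function

$$E=\frac{\bar L-L^\star}{\varepsilon}=\frac{L-L^\star}\varepsilon+\frac12\|D\|^2.$$

We have $E(0)\le C$, and $E'\le-\|W'\|^2$ by (6). Hence $L-L^\star\le C\varepsilon$ for all $\tau\ge0$. By (H1) and compactness, $W$ cannot leave a small neighborhood of $\mathcal M$, and $\operatorname{dist}(W,\mathcal M)\to0$ uniformly in $\tau$. In particular $E\ge0$. Since $v=-\varepsilon(W'+D)$, we obtain

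$$\int_0^\infty\|W'\|^2d\tau\le C,\qquad\int_0^T\|v\|^2d\tau\le C_T\,\varepsilon^2. \tag{7}$$

Along a further subsequence, $(W,U,\Gamma)$ converges locally uniformly, and $W'$ converges weakly in $L^2$. The limit satisfies

$$W(\tau)\in\mathcal M,\qquad W(0)=\bar W,\qquad U(0)=0,\qquad U'=W-\Gamma.$$

Before passing to the limit, any two units $j,s$ in one layer satisfy

$$\langle z_j',z_s\rangle-\langle z_s',z_j\rangle=-\omega_{js}/\varepsilon+\langle\gamma_j,z_s\rangle-\langle\gamma_s,z_j\rangle.$$

Consider a compact interval on which, in the limit, $j$ and $s$ have positive shares in the same core unit. By (H2) and (7), $\omega_{js}/\varepsilon\to0$ in $L^1$ on this interval. Each term on the left is a product of a weakly convergent and a uniformly convergent factor, so it passes to the limit. There $z_j=\theta_jz_s$ with $\theta_j=\rho_j/\rho_s$. Consequently,

$$\theta_j'\|z_s\|^2=\langle\gamma_j,z_s\rangle-\theta_j\langle\gamma_s,z_s\rangle. \tag{8}$$

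### A.4. Competition among Copies

This subsection concerns only the limit path. Let $\tau^*>0$ be the first time at which a leader's share vanishes, or $\|U_g\|=\Lambda$ for some $g\notin S$. We work on $[0,\tau^*)$.

Every non-leader has $\gamma_j=0$. For $g\in S$, the weight $W_g$ is a positive multiple of $W_g^\star$. Hence $U_g$ and $\Gamma_g$ are nonnegative multiples of $W_g^\star$, and

$$\|U_g\|'=\|W_g\|-\|\Gamma_g\|. \tag{9}$$

For a non-leader $j$ with leader $s$, equation (8) becomes

$$\theta_j'=-\frac{\theta_j}{\|z_s\|^2}\sum_{g\in S\text{ incident to }s}\|\Gamma_g\|\,\|W_g\|. \tag{10}$$

Thus the share of $j$ in any core unit, divided by the leader's share, is continuous and is nonincreasing wherever it is positive. It is therefore nonincreasing throughout. In particular, a zero share stays zero.

The leaders' shares $\rho_s=(1+\sum_j\theta_j^2)^{-1/2}$ are then nondecreasing. For $g\in S$, the norm $\|W_g\|$ is nondecreasing and lies in $[b,R]$. Equation (9) gives $\|\Gamma_g\|\le\|W_g\|$, so $\|U_g\|$ is nondecreasing and at most $\Lambda+R$. It also gives

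$$\|\Gamma_g(\tau)\|\ge b\big(1-e^{-(\tau-\Lambda/\|\bar W_g\|)}\big)\qquad\text{for }\tau\ge\Lambda/\|\bar W_g\|. \tag{11}$$

Now let $\tilde g\notin S$ be a connection whose weight is not identically zero. It copies the same core connection as some $g\in S$. It has a non-leader endpoint $j$, whose leader is an endpoint of $g$. By (3), $\|W_{\tilde g}\|\le\theta_j\|W_g\|$. By (10), $\theta_j\|\Gamma_g\|\le-(R^2/b)\theta_j'$. Using (9) and $\theta_j\le\chi$, we find

$$\begin{aligned}\|U_{\tilde g}(\tau)\|&\le\int_0^\tau\theta_j\|W_g\|=\int_0^\tau\theta_j\|U_g\|'+\int_0^\tau\theta_j\|\Gamma_g\|\\&\le\chi(\Lambda+R)+\chi R^2/b=:\Lambda_1.\end{aligned} \tag{12}$$

Since $b\le R$, condition (4) gives $\Lambda_1<\Lambda$. Hence $\tau^*=\infty$.

Every leader is incident to a connection in $S$. By (10) and (11), all $\theta_j$ tend to zero. Together with (9), this shows that $W(\tau)\to W^\star$ and $\Gamma(\tau)\to W^\star$.

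### A.5. Control for All Time

We return to $\varepsilon>0$. Consider the region in which

$$\|W-W^\star\|<\delta_1,\qquad\|\Gamma-W^\star\|<\delta_1,\qquad\|U_g\|<\Lambda\ \ (g\notin S),$$

where $\delta_1\le b/2$. By (6), in this region

$$-E'\ge J^2:=\|W'\|^2+\frac b{2\Lambda+b}\|D_S\|^2.$$

Put $u=\|W_\perp\|\le\delta_1$. Since $D_\perp=W_\perp$, we have $\|v\|\le C\varepsilon(J+u)$ and $\langle v_\perp,W_\perp\rangle\le\varepsilon(Ju-u^2)$. Condition (H3) yields

$$\frac{L-L^\star}\varepsilon+u^2\le Ju+C(\varepsilon+\delta_1)(J+u)^2.$$

For small fixed $\delta_1$ and all small $\varepsilon$, this implies $E\le CJ^2$.

As long as the path is in the region, $E$ therefore decays exponentially, and $(\sqrt E)'\le-J/C$. Moreover $\|W'\|\le J$ and $\|\Gamma'\|\le\|U'\|\le\sqrt{2E}$. The length of the path $(W,U,\Gamma)$ from any time $\tau$ until it exits the region is thus at most $C\sqrt{E(\tau)}$.

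Fix a small $\delta>0$. Choose $T\ge2\Lambda/b$ so that the limit paths $W,\Gamma$ are within $\delta$ of $W^\star$ after time $T$. By (7), there is $\tau_2\in[T,T+1]$ with $\|v(\tau_2)\|=O(\varepsilon)$. At that time (H1) gives $L-L^\star=O(\varepsilon^{4/3})$, so

$$E(\tau_2)\le2\delta^2+o(1).$$

Take $\delta$ small compared with $\delta_1$ and $\Lambda-\Lambda_1$. By (12) and the length bound, the path never leaves the region after $\tau_2$. It converges exponentially in $\tau$, at a rate independent of the sequence. Its limit is a replica close to $W^\star$ and supported in $S$, so it is $W^\star$. This proves (iii), and it proves (i) and (ii) after $\tau_2$.

Before $\tau_2$, statements (i) and (ii) follow from (11), (12) and uniform convergence. Here we use that the original time $t$ corresponds to $\tau=\kappa t/\nu-o(1)$. ∎

## B. Geometry of ReLU Networks and Proof of Corollary 1

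### B.1. An Exact Expansion

A *signal* at $W$ is a family $(p_j)$, indexed by the non-input units, with the following properties. On the output units it equals $\nabla\ell(f_W)$. For a hidden unit $j$, with $q_j=\sum_lW_{lj}^\top p_l$, it satisfies

$$p_{jk}=q_{jk}\ \text{ if }a_{jk}>0,\qquad p_{jk}=0\ \text{ if }a_{jk}<0.$$

Its *gradient* $v$ is defined by $\langle v_{ji},B\rangle=\langle p_j,Bh_i\rangle+\beta\langle W_{ji},B\rangle$. Every signal satisfies $\langle p_j,a_j\rangle=\langle q_j,h_j\rangle$.

By Bolte and Pauwels (2021), a composition of $C^1$ maps and ReLUs obeys the chain rule in (H0). Its Clarke subdifferential lies in the convex hull of the backpropagation outputs with $\sigma'(0)\in[0,1]$. The conditions on a signal are affine. Hence every $v\in\partial L(W)$ is the gradient of a signal, and on bounded sets this signal can be chosen with $\|p_j\|\le C\|z_j\|$ for hidden $j$.

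The core is a local minimizer among networks of its own size. It therefore has a signal $P$, with associated vectors $Q_c$, whose gradient is zero. Every replica then has the signal $p_j=\rho_jP_{\pi(j)}$, with $q_j=\rho_jQ_{\pi(j)}$ and zero gradient. We always use this signal at a replica chosen as a reference point.

In this appendix, primes mark quantities at a second network.

**Lemma 1.** *Let $p'$ be a signal at $W'$ with gradient $v'$, and let $\Delta=W-W'$. Then*

$$L(W)-L(W')=\langle v',\Delta\rangle+\mathcal B(W|W')+\mathcal K(W|W'),$$

*where*

$$\begin{aligned}\mathcal B(W|W')&=\ell(f)-\ell(f')-\langle\nabla\ell(f'),f-f'\rangle+\tfrac\beta2\|\Delta\|^2+\sum_{j,i}\langle p_j',\Delta_{ji}(h_i-h_i')\rangle,\\ \mathcal K(W|W')&=\sum_{j\text{ hidden}}\big(\langle q_j',h_j\rangle-\langle p_j',a_j\rangle\big).\end{aligned}$$

*Proof.* We have

$$a_j-a_j'=\sum_i\big[\Delta_{ji}h_i'+W_{ji}'(h_i-h_i')+\Delta_{ji}(h_i-h_i')\big].$$

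Pair this with $p_j'$ and sum over the non-input units. The left side becomes $\langle\nabla\ell(f'),f-f'\rangle+\sum_{\text{hidden}}\langle p_j',a_j-a_j'\rangle$. The first two terms on the right become $\langle v'-\beta W',\Delta\rangle$ and $\sum_{\text{hidden}}\langle q_j',h_j-h_j'\rangle$. Now use $\langle p_j',a_j'\rangle=\langle q_j',h_j'\rangle$ and expand the weight decay. ∎

### B.2. Error Bound Property

**Lemma 2.** *Suppose that Assumption 1 holds and that $\eta:=\operatorname{dist}(W,\mathcal M)+\|v\|$ is small, where $v\in\partial L(W)$. Then there is a replica $W'$ with*

$$\|W-W'\|\le C\|v\|,\qquad L(W)-L^\star\le C\|v\|^2,\qquad|\omega_{jl}|\le C\|v\|^2.$$

*The last bound holds whenever $j,l$ have positive shares in the same core unit in $W'$.*

*Proof.* Let $(\pi,\rho)$ describe a nearest replica, and let $p$ be a signal for $v$. We first show by backward induction over the layers that

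$$p_j=\rho_jP_{\pi(j)}+O(\eta),\qquad q_j=\rho_jQ_{\pi(j)}+O(\eta). \tag{13}$$

The estimate for $p$ holds at the outputs. For a hidden unit $j$, the estimate for $q_j$ follows from the later layers. Put $c=\pi(j)$, and let $C_1$ be a large constant.

If $\rho_j\le C_1\eta$, then $\|p_j\|\le C\|z_j\|=O(\eta)$, as required. Otherwise $a_j=\rho_ja_c^A+O(\eta)$ has the signs of $a_c^A$ outside $K_c$, which gives (13) on those coordinates. Test $v$, and the zero gradient of the replica, against the perturbation $(\rho_iw_{\pi(i)})_i$ of the incoming weights of $j$. This gives

$$\Big\langle p_j-\rho_jP_c,\ \sum_{c'}w_{c'}H_{c'}\Big\rangle=O(\eta\|w\|)\qquad\text{for all }w.$$

Assumption 1(b) now gives (13) on $K_c$ as well.

Call $j$ *large* if $\rho_j>C_2\eta$, where $C_2\ge C_1$. For sufficiently large $C_2$, every large unit satisfies

$$P_{ck}\,a_{jk}=Q_{ck}\,h_{jk}\qquad\text{for all }k. \tag{14}$$

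Indeed, if $a_{jk}>0$, then $p_{jk}=q_{jk}$, so $\rho_j|P_{ck}-Q_{ck}|=O(\eta)$. There are only finitely many differences $P_{ck}-Q_{ck}$, so for large $C_2$ this forces $P_{ck}=Q_{ck}$. In the same way, $a_{jk}<0$ forces $P_{ck}=0$.

Obtain $W'$ by setting all other shares to zero and renormalizing. Then $\Delta=O(\eta)$, and (13) remains true for the new shares. Equation (14) gives $\mathcal K(W|W')=0$. Agreement of signs outside $K_c$ gives $\mathcal K(W'|W)=0$. Both $\mathcal B(W|W')$ and $\mathcal B(W'|W)$ are $O(\eta^2)$. They differ by $o(\eta^2)$, by (13) and because $\ell\in C^2$. Applying Lemma 1 in both directions yields

$$L(W)-L^\star=O(\eta^2),\qquad\langle v,\Delta\rangle=2(L(W)-L^\star)+o(\eta^2).$$

By Assumption 1(c), $2\mu\operatorname{dist}(W,\mathcal M)^2\le C\eta\|v\|+o(\eta^2)$. Hence $\eta\le C\|v\|$, which proves the first two bounds.

Finally, the definition of the gradient gives

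$$\omega_{jl}=\big(\langle p_j,a_l\rangle-\langle q_j,h_l\rangle\big)-\big(\langle p_l,a_j\rangle-\langle q_l,h_j\rangle\big).$$

For two large copies of $c$, the coordinates outside $K_c$ contribute zero. On $K_c$ the pre-activations are $O(\eta)$, so by (13) and (14) these coordinates contribute $O(\eta^2)$. ∎

**Verification of (H1)–(H3).** The inequalities are immediate when $\|v\|$ is bounded below. For small $\|v\|$, Assumption 1(c), Lemma 2 and continuity of the shares give (H1) and (H2).

For (H3), take $W'$ from Lemma 2. It is close to $W^\star$. For a non-leader $j$ with leader $s$, write $z_j'=\theta_jz_s'$. Then $\theta:=\max_j\theta_j\le C(\|W_\perp\|+\|v\|)$. The nonzero connections of $W_\perp'$ are incident to non-leaders, and those with two non-leader endpoints have size $O(\theta^2)$. Therefore

$$\langle v_\perp,W_\perp\rangle=\sum_{j\text{ non-leader}}\langle v_j,z_j'\rangle+O(\|v\|\theta^2+\|v\|^2).$$

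By the bound on $\omega_{js}$,

$$\langle v_j,z_j'\rangle=\theta_j\langle v_j,z_s'\rangle=\theta_j\langle v_s,z_j'\rangle+O(\|v\|^2)=O(\|v\|\theta^2+\|v\|^2).$$

Together with $L-L^\star\le C\|v\|^2$, this proves (H3) and completes the proof of Theorem 1. ∎

### B.3. Conditions on the Core Alone

For a hidden layer of the core, let $z=(w,u)$ be the incoming and outgoing weights of one additional unit. Define

$$G(z)=\tfrac\beta2\|z\|^2+\Big\langle\sum_cu_c^\top P_c,\ \sigma\Big(\sum_cw_cH_c\Big)\Big\rangle.$$

Pairing the zero gradient of the core with $Z_c$ shows that $G(Z_c)=0$. The last hypothesis below is the analogue of the nondegenerate certificate in Chizat (2022).

**Proposition 1.** *Suppose that Assumption 1(a,b) holds, and that for some $\mu_0>0$:*

1. *$L(A')-L^\star\ge\mu_0\|A'-A\|^2$ for networks $A'$ of the size of $A$ that are close to $A$;*
2. *$0<P_{ck}<Q_{ck}$ for all $k\in K_c$;*
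3. *$G(z)\ge\mu_0\operatorname{dist}(z,\bigcup_c\mathbb R_+Z_c)^2$ in every hidden layer.*

*Then Assumption 1(c) holds at every width.*

*Proof.* Suppose not. Then there is a sequence $W$ with $0<\delta:=\operatorname{dist}(W,\mathcal M)\to0$ and $L(W)-L^\star\le o(\delta^2)$. Pass to a subsequence on which the nearest replicas have the same assignment $\pi$, and each $\rho_j/\delta$ either tends to infinity or stays bounded. Call the unit *large* or *small* accordingly. Set the small shares to zero and renormalize. This gives a replica $W'$ with $W-W'=O(\delta)$.

Large units have the core's signs outside $K_c$. Hypothesis 2 therefore gives

$$\mathcal K(W|W')\ge C^{-1}\sum_{j\text{ large}}\ \sum_{k\in K_{\pi(j)}}\rho_j|a_{jk}|.$$

Since $\mathcal B(W|W')=O(\delta^2)$, Lemma 1 shows that these $a_{jk}$ are $o(\delta)$, and that $\mathcal B(W|W')\le o(\delta^2)$. Let $M_c$ be the diagonal mask of $\{a_c^A>0\}$. Every large copy of $c$ satisfies

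$$h_j=M_ca_j+o(\delta),\qquad(a_j)_{K_c}=o(\delta). \tag{15}$$

Make an orthogonal change of basis among the large copies of each $c$, taking their share vector as the first basis vector. Apply it to the weights, pre-activations, features and signals. This preserves $\mathcal B$, the relations $a_j=\sum_iW_{ji}h_i$, and (15). It turns $W'$ into $A$ padded with zeros.

Call the units of $A$ *main* and the others *extra*. Let $A+B$ be the weights between main units, and $F$ the weights between extra units. Let $\zeta_j=(w_j,u_j)$ be the weights joining an extra unit $j$ to the main units. Extra units have features and weights of size $O(\delta)$, so they contribute $O(\delta^2)$ to each pre-activation.

By (15) and Assumption 1(b), we can correct $A+B$ by $o(\delta)$, one layer at a time, so that its pre-activations vanish on every $K_c$. The resulting network $A'$ has the main features and outputs up to $o(\delta)$, and $\mathcal K(A'|A)=0$. Comparing the two expressions for $\mathcal B$ gives

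$$\mathcal B(W|W')=L(A')-L^\star+\tfrac\beta2\|F\|^2+\sum_{j\text{ extra}}\Big[\tfrac\beta2\|\zeta_j\|^2+\Big\langle\sum_cu_{cj}^\top P_c,h_j\Big\rangle\Big]+o(\delta^2).$$

For a small unit, the bracket is $G(\zeta_j)+o(\delta^2)$. For an extra unit arising from the large copies of $c$, it is $G_c(\zeta_j)+o(\delta^2)$. Here $G_c$ is the quadratic form obtained from $G$ by replacing $\sigma$ with $M_c$. In this case (15) places $\zeta_j$ within $o(\delta)$ of the subspace

$$T_c=\Big\{(w,u):\Big(\sum_{c'}w_{c'}H_{c'}\Big)_{K_c}=0\Big\}.$$

On $T_c$, the functions $G$ and $G_c$ agree near $Z_c$. By hypothesis 3, $G_c$ is positive semidefinite on $T_c$, with kernel $\mathbb RZ_c$.

All terms in the expansion are thus nonnegative up to $o(\delta^2)$. It follows that $B,F=o(\delta)$, and that $\zeta_j=t_jZ_{c(j)}+o(\delta)$ with $t_j=O(\delta)$. For small units $t_j\ge0$. For the other extra units, $c(j)$ is the core unit from which they arose.

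Use formula (3) with share $1$ on each main unit and share $t_j$ on each extra unit, after normalization. The result is within $o(\delta)$ of $W$. In the original basis the large shares have changed by $O(\delta)$, so they remain positive. We have found a replica at distance $o(\delta)$ from $W$, a contradiction. ∎

### B.4. Proof of Corollary 1

Write $P=f_A-y$ and $F(z)=u\,\sigma(Xw)$, so that $G(z)=\frac\beta2\|z\|^2+\langle P,F(z)\rangle$. Expanding the square gives

$$L(W)-L^\star=\tfrac12\|f_W-f_A\|^2+\sum_jG(z_j). \tag{16}$$

Adding one small unit to $A$ shows that $G\ge0$.

Fix the sign of $u$ and a closed activation cone for $w$. There $G=\frac\beta2\|z\|^2-|u|\langle\xi,w\rangle$ for some vector $\xi$. Let $\xi^+$ be the projection of $\xi$ onto the cone. Then

$$G\ge\tfrac\beta2\|z\|^2-|u|\langle\xi^+,w\rangle,$$

with equality when $w\in\mathbb R_+\xi^+$. Hence $\|\xi^+\|\le\beta$. If this inequality is strict, the right side is positive definite. Otherwise it vanishes on one ray and grows quadratically away from that ray. So the zero set of $G$ is a finite union of rays, and $G$ dominates a multiple of the squared distance to this set.

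The point $-P$ belongs to the convex set

$$\mathcal C=\{p:\langle p,F(z)\rangle\le\beta/2\text{ for all }\|z\|=1\}.$$

The origin satisfies these constraints strictly. The normal cone at $-P$ is therefore generated by the vectors $F(z)$ on the zero rays of $G$. It contains $f_A$.

Drusvyatskiy and Lewis (2011) prove that, for a proper convex function $\varphi$ and almost every $y$, the relation $y\in\partial\varphi(p)$ implies that $y$ lies in the relative interior of $\partial\varphi(p)$. Apply this to $\frac12\|p\|^2$ restricted to $\mathcal C$. For almost every $y$, the vector $f_A$ is then a strictly positive combination of all the generators.

By (16), each nonnegative combination equal to $f_A$ defines a global minimizer. The uniqueness hypothesis implies that the zero rays are those of $A$, and that the $F(Z_c)$ are linearly independent. This gives Assumption 1(a).

For $W$ near $\mathcal M$, equation (16) places each $z_j$ within $C\sqrt{L-L^\star}$ of some $t_jZ_{c(j)}$ with $t_j\ge0$. Linear independence then gives $\sum_{c(j)=c}t_j^2=1+O(\sqrt{L-L^\star})$. This proves (c).

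The inputs indexed by $K_c$ are orthogonal to a nonzero vector. There are thus fewer than $d$ of them, and they are linearly independent. This proves (b). ∎

## C. Proof of Theorem 2

Put $\Phi(w)=n^{-1/2}(\sigma(\langle w,x_k\rangle)^2)_{k\le n}$ and $e=\sum_j\Phi(w_j)-\sum_c\Phi(A_c)$. Then

$$L=\tfrac12\|e\|^2,\qquad z_j=w_j,\qquad v_j=D\Phi(w_j)^\top e.$$

Let $\mathcal R=\bigcup_c\mathbb R_+A_c$.

### C.1. Identifiability

**Lemma 3.** *Almost surely, the following hold for all large $n$.*

1. *All $\langle A_c,x_k\rangle$ are nonzero, and $\|W\|^2\le C(1+\|e\|)$ at every width.*
2. *The map $(\xi_c)\mapsto\sum_cD\Phi(A_c)\xi_c$ is injective.*
3. *There is $p\in\mathbb R^n$ such that $\langle p,\Phi(w)\rangle$ vanishes on $\mathcal R$ and is everywhere at least $\operatorname{dist}(w,\mathcal R)^2$.*

*Proof.* Part 1 follows because $\frac1n\sum_k\sigma(\langle w,x_k\rangle)^2\to\frac12$ uniformly on the unit sphere.

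For part 2, suppose that $\sum_c\sigma(\langle A_c,x\rangle)\langle\xi_c,x\rangle$ vanishes for all $x$. The hyperplanes $A_c^\perp$ are distinct. The jump of the gradient across $A_c^\perp$ forces $\xi_c$ to be parallel to $A_c$. The jump of the Hessian then forces $\xi_c=0$. The population Gram matrix is therefore positive definite, and the empirical Gram matrix converges to it.

For part 3, choose a smooth odd function $h$ on the sphere with nondegenerate maxima of value $1$ at the points $A_c/\|A_c\|$, and with $h<1$ elsewhere. Disjoint bumps at these points and their antipodes give such a function. Then $\psi_0(w)=\|w\|^2(1-h(w/\|w\|))$ vanishes on $\mathcal R$, together with its gradient, and dominates a multiple of $\operatorname{dist}(w,\mathcal R)^2$.

By the Funk–Hecke formula, the kernel $\sigma(\langle w,x\rangle)^2$ multiplies the spherical harmonics of degree zero, and those of each odd degree, by nonzero constants (Bach, 2017, Appendix D). Given $\delta>0$, there is thus a polynomial $\varphi$ such that $\mathbb E[\varphi(x/\|x\|)\sigma(\langle w,x\rangle)^2]$ is within $\delta$ of $\psi_0$ in $C^2$ on the sphere.

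Let $\psi_n$ be the corresponding sample average. Its Hessian, defined almost everywhere, is

$$\frac2n\sum_k\varphi(x_k/\|x_k\|)\,x_kx_k^\top\,\mathbf 1\{\langle w,x_k\rangle>0\}.$$

This converges uniformly in $w\ne0$, by the uniform law of large numbers over half-spaces. For large $n$, the gradient of $\psi_n-\psi_0$ is therefore $C\delta$-Lipschitz.

By part 2, there is $p'$ with $D\Phi(A_c)^\top p'=\nabla\psi_n(A_c)$ for all $c$ and $\|p'\|\le C\delta$, where $C$ is independent of $n$. The empirical fourth moments are bounded, so the gradient of $\langle p',\Phi\rangle$ is also $C\delta$-Lipschitz.

By homogeneity, $\psi=\psi_n-\langle p',\Phi\rangle$ and its gradient vanish on $\mathcal R$. Hence $|\psi-\psi_0|\le C\delta\operatorname{dist}(\cdot,\mathcal R)^2$. Take $\delta$ small and rescale $\psi$. ∎

### C.2. Local Properties

Fix such a sample. The constants in this subsection do not depend on $m$. The loss is $C^1$ and coercive, so (H0) holds. By parts 2 and 3 of Lemma 3, its zero set is $\mathcal M$. The shares are continuous on $\mathcal M$ because the teacher's rays are distinct.

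Choose disjoint narrow open circular cones $\mathcal C_c$ around the $A_c$, on each of which the activation pattern is constant. On $\mathcal C_c$ we have $\Phi(w)=\Phi_c(w,w)$, with $\Phi_c$ symmetric and bilinear. If $w_j,w_l\in\mathcal C_c$, then $\langle v_j,w_l\rangle=2\langle e,\Phi_c(w_j,w_l)\rangle$. So $\omega_{jl}=0$, which proves (H2).

Call $j$ *near* if $w_j$ lies in some $\mathcal C_c$, and write $w_j=t_jA_c+\xi_j$ with $\xi_j\perp A_c$. Call the other neurons *far*. Pairing $e$ with $p$ gives

$$\sum_{\text{near}}\|\xi_j\|^2+\sum_{\text{far}}\|w_j\|^2\le C\|e\|. \tag{17}$$

Let $T_c=\sum t_j^2$ and $\mu_c=\sum t_j\xi_j$, with sums over the neurons in $\mathcal C_c$. Then

$$e=\sum_c\Phi_c\big(A_c,(T_c-1)A_c+2\mu_c\big)+\sum_{\text{near}}\Phi_c(\xi_j,\xi_j)+\sum_{\text{far}}\Phi(w_j).$$

By (17) and part 2 of Lemma 3,

$$|T_c-1|+\|\mu_c\|\le C\|e\|. \tag{18}$$

**Condition (H1).** Let $\|e\|$ be small. Define a direction $Y$ by

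$$Y_j=\tfrac12\big[t_j\big((T_c-1)A_c+\mu_c\big)+\xi_j\big]\ \ (j\text{ near}),\qquad Y_j=\tfrac12w_j\ \ (j\text{ far}).$$

Expanding, and using (17) and (18), we obtain $\sum_jD\Phi(w_j)Y_j=e+O(\|e\|^2)$ and $\|Y\|^2\le C\|e\|$. Hence $\|v\|\|Y\|\ge\frac12\|e\|^2$. So there is $L_0>0$, independent of $m$, such that

$$L^{3/4}\le C\|v\|\qquad\text{whenever }L\le L_0. \tag{19}$$

**Condition (H3).** Let $W$ be close to $W^\star$, and put $u=\|W_\perp\|$. For each leader $s$, estimates (17) and (18) give

$$\|\xi_s\|\le C\big(\|e\|+u\|e\|^{1/2}\big),\qquad\|\xi_s\|+|t_s^2-1|\le C(\|e\|+u^2).$$

Now take $Y_j=w_j/2$ for non-leaders, and $Y_s=\frac12(1-t_s^{-2})w_s+t_s^{-2}\xi_s$ for leaders. Since $A_c=(w_s-\xi_s)/t_s$,

$$D\Phi(w_s)Y_s=\Phi(w_s)-\Phi(A_c)+t_s^{-2}\Phi_c(\xi_s,\xi_s).$$

Thus $\sum_jD\Phi(w_j)Y_j=e+o(\|e\|)$ as $W\to W^\star$. It follows that

$$\tfrac12\|e\|^2\le\langle v,Y\rangle\le\tfrac12\langle v_\perp,W_\perp\rangle+C\|v\|(\|e\|+u^2).$$

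The inequality $C\|v\|\|e\|\le\frac14\|e\|^2+C^2\|v\|^2$ gives (H3).

### C.3. The Dense Flow and Proof of (a)

We use the escape argument of Chizat and Bach (2018). It assumes that the infinite-width flow converges, so we check this first.

**Convergence at infinite width.** Let $w_0\sim N(0,s^2I)$, and solve

$$\dot w_t=-D\Phi(w_t)^\top e_t,\qquad e_t=\mathbb E\,\Phi(w_t)-\sum_c\Phi(A_c). \tag{20}$$

This is the gradient flow of $\frac12\|e\|^2$ on square integrable random vectors. Its vector field is Lipschitz on bounded sets, and the flow stays bounded by coercivity.

Fix $t$. The range of $w\mapsto(\Phi(w),\|D\Phi(w)^\top e_t\|^2)$ is a cone in $\mathbb R^{n+1}$. By Carathéodory's theorem, its expectation at $w_t$ is a sum of $n+1$ points of this cone. Some network of width $n+1$ therefore has the same loss and the same gradient norm as the flow at time $t$.

At that width, the loss is $C^1$, semialgebraic and coercive. Let $L_\infty$ be the limiting loss of the flow. The Łojasiewicz inequality (see Kurdyka, 1998) gives $\vartheta<1$ such that $|L-L_\infty|^\vartheta\le C\|\nabla L\|$ whenever $L$ is close to $L_\infty$. The same inequality then holds along (20). So the flow has finite length and converges to a stationary point, with residual $e_\infty$.

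**The limit has zero loss.** Put $G_t(w)=\langle e_t,\Phi(w)\rangle$. Stationarity and homogeneity give $\mathbb E\,G_\infty(w_\infty)=0$. Hence

$$\sum_cG_\infty(A_c)=-\|e_\infty\|^2.$$

Suppose that $e_\infty\ne0$. On the sphere, the semialgebraic function $G_\infty$ has finitely many critical values. Choose a regular value $-a<0$ above its minimum.

The direction of $w_t$ follows the negative spherical gradient of $G_t$, and $G_t\to G_\infty$ in $C^1$ on the sphere. The open cone $\{G_\infty(w)<-a\|w\|^2\}$ is therefore forward invariant at late times. Inside it,

$$\frac d{dt}\|w_t\|^2=-4G_t(w_t)\ge2a\|w_t\|^2.$$

The cone has positive probability at every time, because $w_0\mapsto w_t$ is a homeomorphism. This contradicts boundedness. So $e_\infty=0$.

**Finite width.** Choose $T$ with $\frac12\|e_T\|^2<L_0/2$. Take $m$ independent copies of (20), and divide each by $\sqrt m$. By the law of large numbers, they solve the width-$m$ dense flow up to an error that tends to zero in $L^1([0,T])$, in probability. On bounded sets, $\nabla L$ is Lipschitz uniformly in $m$. By Grönwall's inequality, the dense flow satisfies $L(W_T)<L_0$ with probability tending to one. By (19), it then has finite length and converges to a replica.

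**Ties have probability zero.** Fix $j\ne l$ and $c$. Let $N$ be the Borel set of states whose forward trajectory keeps $w_j,w_l$ in $\mathcal C_c$ and converges to a replica in which they have equal positive shares in $c$. Consider the rotations

$$(w_j,w_l)\mapsto(w_j\cos\phi+w_l\sin\phi,\ -w_j\sin\phi+w_l\cos\phi).$$

They are orthogonal, and they preserve $L$ as long as both neurons remain in $\mathcal C_c$. Along a trajectory from $N$, the two neurons stay in a compact subset of $\mathcal C_c$. A small nonzero rotation therefore maps this trajectory to another trajectory, whose two limiting shares are unequal.

So $N$ meets every rotation orbit in isolated points. By Fubini's theorem, $N$ is a null set. Finite-time flow maps are locally bi-Lipschitz, so the preimages of $N$ at integer times are null too. Every initialization leading to a tied replica belongs to one of these countably many sets.

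Theorem 3 now proves (a).

### C.4. Proof of (b)

Fix the initialization and the parameters. By Appendix A.5, $(W,U)$ converges to a point $(W^\star,U^\star)$, with $\|U_j^\star\|>\Lambda$ on $S$ and $\|U_j^\star\|<\Lambda$ off $S$. Near this point, the variables $Y=(W_S,U_S)$ satisfy

$$\dot Y=F_y(Y)+O(\|W_\perp\|^2).$$

Here $F_y$ is the DessiLBI vector field of the $r$-neuron network with labels $y$, and it is smooth near this point.

In the coordinates $(W_S,\Gamma_S)$, its Jacobian at the noiseless equilibrium is $-\operatorname{diag}(I,D\mathrm{Prox}_{\Lambda\Omega})\,\nabla^2\bar L$. Both factors are positive definite, the second by part 2 of Lemma 3. All eigenvalues are therefore negative. In a suitable Euclidean norm, $F_y$ is uniformly contracting on a small ball, for all nearby labels. So is its Euler scheme with small step size. Its equilibrium in that ball has $W_S=\Gamma_S$ equal to the oracle estimator.

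In a sufficiently small neighborhood, the residual is so small that $\|v_j\|\le\frac\varepsilon2\|w_j\|$ for $j\notin S$. Thus $W_\perp$ decays exponentially, for the flow and for the scheme, and the remaining change in $U_\perp$ is $O(\|W_\perp\|)$. Hence there is a neighborhood of $(W^\star,U^\star)$ from which the path converges exponentially to the oracle estimator without changing support. It can be chosen uniformly over small label perturbations and step sizes.

The noiseless path enters this neighborhood in finite time. Up to that time, the threshold inequalities behind (i) and (ii) are strict. The vector field in $(W,U)$ is locally Lipschitz, so continuous dependence and convergence of Euler's method prove (b).

### C.5. Proof of (c)

Under the dense flow, every neuron solves the same equation $\dot w=-D\Phi(w)^\top e_t$. Its right side is positively homogeneous and $C\|e_t\|$-Lipschitz in $w$.

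Suppose that $\int_0^\infty\|e_t\|\,dt<\infty$. By Grönwall's inequality in both time directions, the map from initial to limiting weights is injective. It is also positively homogeneous. The initial neurons almost surely lie on $m$ distinct rays, so their limits are nonzero and lie on $m$ distinct rays. But the limit is a replica, which occupies only $r$ rays. This is impossible for $m>r$. ∎
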